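# An Integral Test for the Gap between I.I.D. and Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abernethy, Agarwal, Bartlett and Rakhlin expressed the minimax regret of an online convex game as a supremum over stochastic processes, and compared it with the suprema over i.i.d. and product distributions. We determine exactly which bounds on these smaller quantities force the minimax regret to be sublinear. For bounded losses, a nondecreasing bound $\rho(n)$ does so if and only if $\sum_n \frac{\log n}{n\rho(n)}$ diverges. Thus i.i.d. regret of order $\log^2 n\,\log\log n$ guarantees learnability against every adversary, while i.i.d. regret of order $\log^2 n\,(\log\log n)^2$ is compatible with linear minimax regret. The example is an explicit game on a binary tree. The converse holds for all games, with no assumption on curvature, dimension or entropy.

## 1 Introduction

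Most lower bounds in online learning are proved by letting the adversary toss coins. This often loses very little: for prediction with expert advice, or for linear losses on a Euclidean ball, an i.i.d. adversary is optimal up to a constant factor. It is natural to ask what can be concluded about a game in which *every* i.i.d. adversary is harmless.

Abernethy, Agarwal, Bartlett and Rakhlin [1] gave this question a precise form. They showed that the minimax regret is the largest gap in a Jensen-type inequality over all stochastic processes. Restricting the process to be i.i.d. or independent then gives a hierarchy of regrets. For the quadratic loss, they found a constant at the bottom of this hierarchy and $\log T$ at the top.

The top can also be linear while the bottom is sublinear. Thresholds on the line have i.i.d. regret of order $\sqrt T$ and linear minimax regret (see [3, 11]). For monotone functions under square loss, the statistical rate corresponds to $T^{1/3}$ [12], and the regret is again linear when the adversary chooses the covariates online [8]. We know of no earlier example with a smaller i.i.d. rate.

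Conditions that do guarantee sublinear regret are usually of a worst-case nature. They include flatness of the minimum expected loss [1], uniform leave-one-out stability [11], small sequential complexities [9, 10] and, for classification, differentially private learnability [2, 7]. To our knowledge, not even a constant bound on the i.i.d. regret was known to suffice.

In this paper we locate the boundary exactly. It lies just above $\log^2 T$, far below the rates of the classical examples.

We use the setting of [1]. A *game* consists of a compact metric space $\mathcal Z$, a convex compact metrizable set $\mathcal F$, and a continuous loss $\ell:\mathcal Z\times\mathcal F\to[0,1]$ that is convex in its second argument.

> **Online Convex Game.** For $t=1,\dots,T$:
> - the Player picks $f_t\in\mathcal F$;
> - the Adversary picks and reveals $z_t\in\mathcal Z$;
> - the Player pays $\ell(z_t,f_t)$.

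The minimax regret $\mathscr R_T$ is the value of $\sum_t\ell(z_t,f_t)-\min_f\sum_t\ell(z_t,f)$ under optimal play on both sides.

## 2 An Integral Test

It will be convenient to work with gains. For a finite measure $\mu$ on $\mathcal Z$, let
$$\Psi(\mu)=\max_{f\in\mathcal F}\int\big(1-\ell(z,f)\big)\,d\mu(z).$$
This functional is monotone, convex and positively homogeneous. On distributions it equals $1-\Phi$, where $\Phi$ is the minimum expected loss of [1]. For a joint distribution $\mathbf p$ of $Z_1,\dots,Z_T$ with conditionals $p_t=p_t(\cdot\mid Z_1^{t-1})$, put
$$\mathscr R_T(\mathbf p)=\mathbb E\,\Psi\Big(\sum_{t=1}^T\delta_{Z_t}\Big)-\sum_{t=1}^T\mathbb E\,\Psi(p_t).$$

**Proposition 1** ([1, Theorem 1]). *In every game, $\mathscr R_T=\sup_{\mathbf p}\mathscr R_T(\mathbf p)$.*

Taking the supremum over i.i.d. or product distributions only gives the hierarchy
$$0\le \mathscr R_T^{\rm iid}\le\mathscr R_T^{\rm indep}\le\mathscr R_T .$$

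**Theorem 2.** *Let $\rho:\mathbb N\to[1,\infty)$ be nondecreasing, and set*
$$\Sigma(\rho)=\sum_{n\ge1}\frac{\log n}{n\,\rho(n)}.$$

*(a) If $\Sigma(\rho)=\infty$, there is a sequence $\beta_T\to0$, depending only on $\rho$, such that every game with $\mathscr R_n^{\rm iid}\le\rho(n)$ for all $n$ has $\mathscr R_T\le\beta_TT$ for all $T$.*

*(b) If $\Sigma(\rho)<\infty$, there is $c>0$ with the following property. For every sequence $\omega_t\in[0,1]$ tending to zero, some game has*
$$\mathscr R_n^{\rm indep}\le\rho(n)\ \text{ for all } n,\qquad \mathscr R_T\ge c\sum_{t=1}^T\omega_t\ \text{ for all }T.$$
*If $\mathcal Z$ is allowed to be a countable discrete set, one may take $\omega_t\equiv1$.*

Continuity on a compact set makes the regret of each single game sublinear, so the content of (a) is that $\beta_T$ does not depend on the game. Taking $\omega_t=\mathbf 1\{t\le T\}$ in (b) shows that (a) fails whenever the series converges. By the hierarchy, the same test governs i.i.d. and product adversaries.

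Both proofs use a condensed form of the series. Fix an integer $Q\ge2$. The sum of $(\log n)/n$ over $2^{Q^k}\le n<2^{Q^{k+1}}$ is of order $Q^{2k}$, so
$$\Sigma(\rho)<\infty\iff\sum_{k\ge0}\frac{Q^{2k}}{\rho(2^{Q^k})}<\infty. \tag{1}$$

Section 3 proves (b). Sections 4 and 5 prove (a).

## 3 Upper Bounds on $\mathscr R_n^{\rm indep}$

### 3.1 Guessing a Branch

In the following game the Player spreads a unit of mass over the branches of a binary tree, and the Adversary names a node. The Player's gain is a slightly concave function of the mass passing through that node.

Let $\gamma:[0,\infty)\to(0,\frac12]$ be continuous and nonincreasing, with $\int_0^\infty\gamma\le\frac12$. Define $g$ on $[0,1]$ by
$$g(0)=0,\qquad g'(x)=\exp\Big(-\int_{\log(1/x)}^\infty\gamma(s)\,ds\Big).$$
Then $g$ is concave, $\frac12\le g'\le1$, and $xg''(x)/g'(x)=-\gamma(\log\frac1x)$.

Let $\mathcal F$ be the set of probability measures $q$ on $\{0,1\}^{\mathbb N}$, with the weak topology. For a finite word $v$, let $q_v$ be the mass of the sequences beginning with $v$. Let $\mathcal Z$ be the set of nonempty words, compactified by a point $\infty$. Put
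$$\ell(v,q)=1-\omega_{|v|}\,g(q_v),\qquad \ell(\infty,q)=1.$$
The loss is convex in $q$, and it is jointly continuous when $\omega_t\to0$. When $\omega_t\equiv1$ we omit the point $\infty$.

**Theorem 3.** *For all weights $\omega_t\in[0,1]$, this game satisfies*
$$\mathscr R_T\ge\frac14\sum_{t=1}^T\omega_t,\qquad \mathscr R_n^{\rm indep}\le6+\frac{6\log(n+1)}{\gamma(\log n)}.$$

Since $\gamma$ only has to be integrable, $\gamma(\log n)$ can be almost as large as $1/\log n$. This is where $\log^2n$ comes from.

### 3.2 Stability through Curvature of $g$

The upper bound follows the leave-one-out scheme familiar from [4]. Fix $n$ and write $\gamma_n=\gamma(\log n)$. We first modify $g$ near zero. Let $h(0)=0$, let $h'=g'$ on $[1/n,1]$, and let $h'(x)=g'(1/n)(nx)^{-\gamma_n}$ on $(0,1/n]$. Then $h$ is concave, $h'\ge\frac12$, and $x^{\gamma_n}h'(x)$ is nonincreasing on $(0,1]$. Since $h(1/n)\le2/n$, we also have $|h-g|\le2/n$, and $h(x)\le2x$ for $x\ge1/n$.

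Consider at most $n$ words $z_i$, with weights $w_i=\omega_{|z_i|}$. Let $q$ maximize $\sum_jw_jh(q_{z_j})$, and let $q^i$ maximize the same sum without its $i$th term. For each infinite branch through $z_i$, add up the weights of the words $z_j$, $j\ne i$, that lie on the branch at or below $z_i$. Let $\Lambda_i$ be the largest such total.

**Lemma 4.** *If $q_{z_i}\ge1/n$, then $\Lambda_i\,\big(1-q^i_{z_i}/q_{z_i}\big)\le2/\gamma_n$.*

*Proof.* Write $v=z_i$, $x=q_v$ and $y=q^i_v$. We may assume $y<x$. Fix the mass $s$ through $v$. Let $B(s)$ be the maximum of the terms $j\ne i$ with $z_j$ at or below $v$, and let $A(s)$ be the maximum of the remaining terms $j\ne i$. These two maximizations do not interact. Hence $x$ maximizes $A+B+w_ih$, and $y$ maximizes $A+B$. Both $A$ and $B$ are concave.

We claim that $B$ is even concave as a function of $s^{1-\gamma_n}$. Given measures $\mu,\nu$ on the branches through $v$ and $\theta\in[0,1]$, put
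$$r_u=\big(\theta\mu_u^{1-\gamma_n}+(1-\theta)\nu_u^{1-\gamma_n}\big)^{1/(1-\gamma_n)}$$
for $u$ at or below $v$. Power means with exponent in $(0,1)$ are superadditive, so $r_u\ge r_{u0}+r_{u1}$. Some measure of total mass $r_v$ therefore gives mass at least $r_u$ to every such $u$. The claim follows, since $h(s)$ is an increasing concave function of $s^{1-\gamma_n}$.

We now use left derivatives. By the claim, $s^{\gamma_n}B'(s)$ is nonincreasing. Sending extra mass along the branch that defines $\Lambda_i$ shows that $B'\ge\Lambda_i/2$. For $y<s<x$, optimality and concavity give
$$A'(x)+B'(x)+w_ih'(x)\ge0,\qquad A'(s)+B'(s)\le0,\qquad A'(s)\ge A'(x).$$
Consequently,
$$1\ge w_ih'(x)\ge B'(s)-B'(x)\ge\big((x/s)^{\gamma_n}-1\big)\frac{\Lambda_i}2\ge\gamma_n\Big(1-\frac sx\Big)\frac{\Lambda_i}{2}.$$
Let $s$ decrease to $y$. ∎

*Proof of Theorem 3.* Let $Z_t$ be the first $t$ bits of a uniformly random sequence. Then $\Psi(p_t)=\omega_tg(\frac12)$, while the realized branch gains $\omega_tg(1)$ in round $t$. The lower bound follows from $g(1)-g(\frac12)\ge\frac14$.

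Now let $\mathbf p$ be a product distribution on $\mathcal Z^n$. Occurrences of $\infty$ have zero gain and are discarded. Replacing $g$ by $h$ changes $\mathscr R_n(\mathbf p)$ by at most $4$. Choose $q^i$ as a function of $(Z_j)_{j\ne i}$. It is then independent of $Z_i$, so its expected gain on $Z_i$ is at most the best expected gain under $p_i$. Hence
$$\mathscr R_n(\mathbf p)\le4+\mathbb E\sum_iw_i\big(h(q_{Z_i})-h(q^i_{Z_i})\big).$$

The terms with $q_{Z_i}<1/n$ contribute at most $2$ in total. For any other positive term, write $x=q_{Z_i}$ and $y=q^i_{Z_i}$. Concavity gives $h(x)-h(y)\le2x(1-y/x)$. Lemma 4 gives $(1-y/x)(1+w_i+\Lambda_i)\le2+2/\gamma_n\le3/\gamma_n$. These terms thus contribute at most
$$\frac6{\gamma_n}\sum_i\frac{q_{Z_i}\,w_i}{1+w_i+\Lambda_i}=\frac6{\gamma_n}\,\mathbb E_{\pi\sim q}\sum_{i:\ Z_i\text{ on }\pi}\frac{w_i}{1+w_i+\Lambda_i}.$$
List the words on the branch $\pi$ from the deepest upward. Each $\Lambda_i$ is at least the total weight of the earlier words in the list. The inner sum is therefore at most $\int_0^n\frac{ds}{1+s}=\log(n+1)$. ∎

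*Proof of Theorem 2(b).* By (1) with $Q=2$, we can choose $c_0>0$ so that
$$\gamma(s)=c_0\sum_{k\ge0}\frac{2^k}{\rho(2^{2^k})}\,e^{-s/2^k}$$
has integral $\frac12$. Then also $\gamma(0)\le\frac12$. For $2^{2^k}\le n<2^{2^{k+1}}$, the $k$th term gives $\gamma(\log n)\ge c_02^k/(4\rho(n))$, while $\log(n+1)\le2^{k+1}$. Theorem 3 yields $\mathscr R_n^{\rm indep}\le C\rho(n)$ for all $n$, with $C\ge1$ depending only on $\rho$. Divide the loss by $C$. ∎

## 4 Tools for a General Analysis

We prove Theorem 2(a) by contradiction. Throughout Sections 4 and 5 we assume that $\Sigma(\rho)=\infty$, and that there are games with $\mathscr R_n^{\rm iid}\le\rho(n)$ for all $n$ in which $\mathscr R_T/T$ stays bounded away from zero along horizons $T\to\infty$. Until the last step, divergence is used only through its consequence
$$\liminf_{n\to\infty}\ \rho(4n)/n^{1/3}=0. \tag{2}$$

We first replace this sequence of games by one highly symmetric game. The method is modeled on the spreading models of Brunel and Sucheston [5]. Ramsey's theorem plays a similar role in the privacy lower bounds of [2] and, on trees, of [7]. The proofs of the three lemmas in this section are in the Appendix.

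### 4.1 A Homogeneous Tree

Fix $\chi:\mathbb Q\to\{0,1\}$ taking each value on a dense set. A node of the tree $\mathbb T$ is a pair $(r,\sigma)$, where $r\in\mathbb Q$ and $\sigma:\mathbb Q\cap(-\infty,r)\to\{0,1\}$ differs from $\chi$ at finitely many places. We write $(r,\sigma)\preceq(r',\sigma')$ if $r\le r'$ and $\sigma'$ extends $\sigma$. Any two nodes have a last common ancestor, their *meet*. One should picture a binary tree whose levels are densely ordered.

The strict descendants $(r',\sigma')$ of $(r,\sigma)$ fall into a left and a right *cone*, according to the value of $\sigma'(r)$. We also count $\mathbb T$ itself as a cone.

A map $\iota$ is an *embedding* if, whenever $x$ lies in the left (right) cone of $o$, the node $\iota x$ lies in the left (right) cone of $\iota o$. Embeddings of meet-closed sets are injective and preserve meets. An *isomorphism* is a bijective embedding.

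**Lemma 5.** *(i) Given cones $C,C'$ and nodes $o\in C$, $o'\in C'$, some isomorphism $C\to C'$ sends $o$ to $o'$.*

*(ii) Suppose an embedding maps a cone $C$ onto a cone $C'$. It remains an embedding if it is redefined on $C$ to be any embedding of $C$ into $C'$.*

In particular, an embedding of a cone into itself extends by the identity to all of $\mathbb T$. We make this extension without further comment.

### 4.2 The Limit Game

In the limit game the Adversary plays nodes of $\mathbb T$, and the Player's actions are gain functions $f:\mathbb T\to[0,1]$.

**Lemma 6.** *There are a compact convex set $K\subseteq[0,1]^{\mathbb T}$ and numbers $\alpha\ge0$, $c>0$ with the following properties. Here $\psi(w)=\max_{f\in K}\langle f,w\rangle$ for finitely supported $w\ge0$.*

- **(K1)** *If $f\in K$ and $\iota:\mathbb T\to\mathbb T$ is an embedding, then $f\circ\iota\in K$.*
- **(K2)** *If $X_1,\dots,X_n$ are i.i.d. from a finitely supported distribution $w$, then $\mathbb E\,\psi(\sum_i\delta_{X_i})\le n\psi(w)+\rho(n)$.*
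- **(K3)** *For each chain $A\subseteq\mathbb T$, some $f\in K$ is at least $\alpha+c$ on $A$. Every $f\in K$ has $\inf_{\mathbb T}f\le\alpha$.*

### 4.3 Objectives and Noise

For a nonempty set $S\subseteq\mathbb T$, write $f[S]=\inf_Sf$. An *objective* is a finite sum
$$\Gamma(f)=\sum_jx_jf[S_j],\qquad x_j\ge0.$$
The sets may overlap. The *total weight* is $\sum_jx_j$. Objectives are upper semicontinuous, so they attain their maximum on $K$. With the sets fixed, we denote this maximum by $\phi(x)$. It is convex in $x$.

A *realization* of $\Gamma$ is a measure $w=\sum_jx_jw_j$, where $w_j$ is a finitely supported distribution on $S_j$. The payoff $\langle f,w\rangle$ is bilinear and continuous in $f$, the set $K$ is convex and compact, and the realizations form a convex set. Under these conditions the minimax theorem [6, Theorem 7.1] lets us exchange the maximum and the infimum:
$$\phi(x)=\inf\{\psi(w):w\text{ is a realization of }\Gamma\}. \tag{3}$$
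Through (3), the bound on i.i.d. regret limits what the Player can gain from small random changes in the weights.

**Lemma 7.** *Let $\sum_jx_j\le2$. Let $\xi_j$ be independent and centered, with $|\xi_j|\le\frac14\sqrt{x_j/n}$, and with $\xi_j=0$ whenever $nx_j<1$. Then*
$$\mathbb E\,\phi(x+\xi)\le\phi(x)+3\rho(4n)/n.$$

Finally, we fix a binary skeleton inside $\mathbb T$. Put $\mathbb T_\emptyset=\mathbb T$. For each finite word $v$, choose a node $o_v\in\mathbb T_v$, and let $\mathbb T_{v0},\mathbb T_{v1}$ be its left and right cones. Let $A_v=\{x\in\mathbb T_v:x\preceq o_v\}$, and put
$$a_v(f)=f[A_v],\qquad b_v(f)=f[\mathbb T_v].$$
Thus $a_v$ is the gain guaranteed along one edge of the skeleton, and $b_v$ is the gain guaranteed on the whole cone around it. We have $b_v\le a_v$, and $b_u\le b_v$ when $v$ extends $u$. An objective has *depth $L$* if it is of the form
$$\Gamma=\sum_{|v|\le L}(s_va_v+d_vb_v),\qquad s_v,d_v\ge0.$$
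Its *leaves* are the words of length $L$.

## 5 Lower Bounds on $\mathscr R_n^{\rm iid}$

The argument follows the Player's total advantage on the leaf edges,
$$D_L(f)=\sum_{|u|=L}\big(a_u(f)-b_u(f)\big).$$
In the game of Section 3 the corresponding quantity is $\sum_{|u|=L}g(q_u)$, which grows slightly each time the mass splits. We will show that small i.i.d. regret forces such growth in every game, and also that it bounds the advantage from above.

### 5.1 Ruling Out Thresholds

The first step shows that the Player gains nothing by switching behavior at the end of a leaf edge. If such a switch were useful, its location could be fitted to the noise. As in isotonic regression [8, 12], this would produce regret of order $n^{1/3}$.

**Lemma 8.** *Let $\Gamma$ have depth $L$. For each leaf $u$, choose a word $u^+$ properly extending $u$. Let $\Gamma^+$ be obtained by replacing each leaf term $d_ub_u$ by $d_ub_{u^+}$. Then $\max_K\Gamma^+=\max_K\Gamma$.*

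*Proof.* Clearly $\Gamma^+\ge\Gamma$. For the converse, we replace one leaf $u$ at a time. We must then show that $V^+\le V$, where
$$V=\max(\Gamma_0+sa_u+db_u),\qquad V^+=\max(\Gamma_0+sa_u+db_{u^+}),$$
and every set in $\Gamma_0$ either contains $\mathbb T_u$ or is disjoint from it. Composing $f$ with an embedding of $\mathbb T_u$ into itself cannot decrease $\Gamma_0(f)$. By continuity and scaling, we may assume that $s,d>0$ and that the total weight is at most $1$.

*Subdivision.* Let $r$ be the letter following $u$ in $u^+$. Write $C^i,o^i,A^i$ for $\mathbb T_v,o_v,A_v$, where $v$ is $u$ followed by $i$ copies of $r$. Put $S^i=C^i\setminus C^{i+1}$ and
$$y_i(f)=\big(f[A^i],\,f[S^i]\big).$$
Fix $\delta>0$. Choose a Lipschitz function $x:[0,1]\to(0,\infty)^2$ with integral $(s,d)$, whose first coordinate has mass at most $\delta$ on $[\frac12,1]$ and whose second has mass at most $\delta$ on $[0,\frac12]$. For even $m$, let
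$$x_i=\int_{i/m}^{(i+1)/m}x,\qquad V_m=\max\Big(\Gamma_0+\sum_{i=0}^{m-1}\langle x_i,y_i\rangle\Big).$$
There are constants $c_1,c_2>0$, independent of $m$, such that each coordinate of $x_i$ is at least $c_1/m$ and $\|x_{i+1}-x_i\|_1\le c_2/m^2$.

*Comparison with $V^+$.* Take an automorphism of $C^0$ sending $o^{m/2-1}$ to $o^0$, and redefine it on $C^{m/2}$ to map into $\mathbb T_{u^+}$. It sends $A^i$ into $A_u$ for $i<m/2$, and $S^i$ into $\mathbb T_{u^+}$ for $i\ge m/2$. By (K1), $V_m\ge V^+-2\delta$.

*Comparison with $V$.* Let $f$ attain $V_m$. Write $y_i=y_i(f)$ and $J=\sum_{i=0}^{m-2}\|y_{i+1}-y_i\|_\infty$. Take an automorphism of $C^0$ sending $o^0$ to a strict ancestor $o'$ of $o^0$. Follow it by an embedding of the cone of $o'$ containing $o^0$ into the cone of $o^0$ other than $C^1$. The result maps $C^0$ into $S^0$ and $A^0$ into $A^0$. Hence $V\ge\Gamma_0(f)+\langle(s,d),y_0\rangle\ge V_m-J$, and
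$$V^+\le V+2\delta+J. \tag{4}$$

*Bounding $J$.* For each $i\le m-2$ there are two embeddings that move only the points of $S^i\cup S^{i+1}$, and keep them in that set.

- Take an isomorphism $C^i\to C^{i+1}$ fixing $o^{i+1}$, redefined as the identity on $C^{i+2}$. Composing $f$ with it makes both the $i$th and the $(i+1)$st pair at least $y_{i+1}$.
- Take an automorphism of $C^i$ sending $o^{i+1}$ to $o^i$, redefined as the identity on $C^{i+2}$. Composing $f$ with it makes both pairs at least $y_i$.

Choose the parity class of indices $i$ that carries at least half of $J$. For each $i$ in this class, select a coordinate where $|y_{i+1}-y_i|$ is largest. Add to that coordinate of $x_i$ an independent random sign times $\eta=\frac14\sqrt{c_1/(mn)}$.

Use the first embedding when the sign agrees with that of $y_{i+1}-y_i$ in the selected coordinate, and the second otherwise. Under the perturbed weights, $f$ itself has expected value $V_m$. The change at $i$ adds, in expectation, at least
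$$\tfrac12\eta\|y_{i+1}-y_i\|_\infty-\tfrac12\langle x_{i+1}-x_i,\,y_{i+1}-y_i\rangle .$$
If $nc_1\ge m$ and $\eta\ge c_2/m^2$, Lemma 7 therefore gives
$$\frac J4\Big(\eta-\frac{c_2}{m^2}\Big)\le\frac{3\rho(4n)}n.$$
Let $m$ be an even integer nearest to a large constant times $n^{1/3}$. For large $n$ both conditions hold, and the bracket is of order $n^{-2/3}$. So $J=O(\rho(4n)/n^{1/3})$. By (2) and (4), $V^+\le V+2\delta$, and $\delta$ was arbitrary. ∎

### 5.2 Bounds on the Advantage

**Definition 9.** For an integer $M\ge1$, let $\Delta(M)$ be the supremum of $D_L(f)$ over all $L$, all depth-$L$ objectives of total weight at most $1$ with $d_u\ge2^{-M}$ at every leaf, and all their maximizers $f$.

The function $\Delta$ is nondecreasing. Only depths $L\le M$ can occur in its definition.

**Lemma 10.** *If $2^{-M}\le c/2$, then $c/2\le\Delta(M)\le2\rho(2^M)$.*

*Proof.* By (K3), the objective $(1-\frac c2)a_\emptyset+\frac c2b_\emptyset$ has maximum at least $(1-\frac c2)(\alpha+c)\ge\alpha+\frac c2$. Its maximizers thus have $a_\emptyset\ge\alpha+\frac c2$. They also have $b_\emptyset\le\alpha$, which proves the lower bound.

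For the upper bound, take $\Gamma$ and $f$ as in Definition 9, and scale $\Gamma$ up to total weight $1$. Put $V=\Gamma(f)$ and $n=2^M$, and fix $\delta>0$. Apply Lemma 8 with $u^+=u0$. By (3), $\Gamma^+$ has a realization $w$ with $\psi(w)\le V+\delta$.

Draw $n$ points from $w$, each by first drawing a term of $\Gamma^+$. For a given leaf $u$, the term $d_ub_{u0}$ is drawn with probability at least $1-(1-1/n)^n\ge\frac12$. When it is, pick one point $X_u\in\mathbb T_{u0}$ so obtained, and compose $f$ with an automorphism of $\mathbb T_u$ sending $X_u$ to $o_u$.

The new function is at least $a_u(f)$ on $A_u\cup\{X_u\}$, and at least $b_u(f)$ on $\mathbb T_u$. So every sample point gains at least the value under $f$ of the corresponding set in $\Gamma$, and $X_u$ gains an extra $a_u(f)-b_u(f)$. By (K2),
$$nV+\tfrac12D_L(f)\le n(V+\delta)+\rho(n).$$
Let $\delta\to0$. ∎

### 5.3 Growth of the Advantage

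We now attach $M$ new levels, with small random weights, below the leaves. At each fork the Player could commit to the heavier child. Doing so often would create i.i.d. regret, so an optimal Player must be gaining something by hedging.

**Theorem 11.** *Let $M\ge4$ and $\epsilon_1,\dots,\epsilon_M\in[2^{-M},\frac12]$. Put $P_t=\prod_{j\le t}(1+\epsilon_j/8)$ and $R=2304\,\rho(2^{9M})$. Then*
$$\Delta(9M)\ \ge\ P_M\Big(\Delta(M)-R\max_{1\le t\le M}\frac{\epsilon_t^2}{P_t}-3\cdot2^{-M}\Big).$$

The proof uses an elementary comparison between noise at two scales, which is proved in the Appendix.

**Lemma 12.** *Let $U$ be uniform on $[-1,1]$. Partition $[-1,1]$ by an independent, uniformly shifted grid of mesh $h\le1$, and let $\bar U$ be the midpoint of the piece containing $U$. For every bounded nondecreasing function $a$,*
$$\mathbb E\,[a(U)(U-\bar U)]\ge\frac{h^2}{24}\,\mathbb E\,[a(U)\,U]\ge0.$$

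*Proof of Theorem 11.* Let $\Gamma$, of depth $L\le M$, and its maximizer $f_0$ be as in Definition 9. Put $D=D_L(f_0)$, $\eta=2^{-M}$ and $\kappa=2^{-5M}$. A word $v$ of length $L+t$ is said to be at *level* $t$, and $\hat v$ denotes its prefix of length $L$. Define the nonnegative functions
$$G=\sum_{|v|=L+M}(a_v-b_{\hat v}),\qquad H=\sum_{|v|=L+M}(b_v-b_{\hat v}).$$
Note that $D_{L+M}=G-H$.

**Step 1: three objectives.** Let $U=(U_v)$ be independent uniform variables on $[-1,1]$, indexed by the words at levels $1,\dots,M$. Set
$$\Gamma_1=\Gamma+\frac\eta2D_L,$$
$$\Gamma_U=\Gamma_1+\kappa\sum_{t=1}^M2^{-t}\sum_{|v|=L+t}(1+\epsilon_tU_v)\,a_v,$$
$$\Gamma'_U=\Gamma_U+\kappa2^{-M}(G+H).$$
For $|u|=L$, the coefficient of $b_u$ is at least $\eta/2$ in $\Gamma_1$, and at least $\eta/2-2\kappa>0$ in $\Gamma'_U$. So all three are objectives, and each has total weight at most $2$. Moreover,
$$0\le\Gamma_U-\Gamma_1\le\Gamma'_U-\Gamma_1\le\big(\tfrac32M+2\big)\kappa2^L\le\zeta,\qquad\text{where }\zeta=2M2^{-4M}.$$

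Every maximizer $f$ of $\Gamma_U$ or $\Gamma'_U$ is therefore within $\zeta$ of maximizing $\Gamma_1$. We claim that any such $f$ satisfies
$$D_L(f)\ge D-2^{-M},\qquad H(f)\le2^{-M}. \tag{5}$$
Indeed, $\Gamma_1(f)\ge\Gamma_1(f_0)-\zeta$ and $\Gamma(f)\le\Gamma(f_0)$ give $D_L(f)\ge D-2\zeta/\eta$. Next, apply Lemma 8 to $\Gamma_1$, with $u^+$ the level-$M$ extension of $u$ that has the largest $b_v(f)$. It gives $\frac\eta2\sum_u(b_{u^+}(f)-b_u(f))\le\zeta$. Hence $H(f)\le2^M\cdot2\zeta/\eta=4M2^{-2M}\le2^{-M}$.

Let $f_U$ maximize $\Gamma_U$. Break ties lexicographically in the values $(a_v,b_v)_{|v|\le L+M}$, so that these are measurable in $U$. Define
$$W_t=\mathbb E\sum_{|v|=L+t}\big(a_v(f_U)-b_{\hat v}(f_U)\big),\qquad X_t=\mathbb E\sum_{|v|=L+t}U_v\,a_v(f_U).$$
Thus $W_t\ge0$ is the advantage at level $t$, and $X_t$ measures how closely the Player follows the noise there. By (5), $W_0\ge D-2^{-M}$.

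**Step 2: the Player cannot follow much noise.** We show that
$$X_t\ge0,\qquad\sum_{t=1}^M\frac{X_t}{\epsilon_t}\le R. \tag{6}$$
Comparing the optimality conditions at two values of $U_v$ shows that $a_v(f_U)$ is nondecreasing in $U_v$. This gives $X_t\ge0$.

Put $n=2^{8M}$ and $h_t=(32\,n\kappa2^{-t}\epsilon_t^2)^{-1/2}\le1$. For $v$ at level $t$, round $U_v$ to $\bar U_v$ as in Lemma 12, using independent grids of mesh $h_t$. Let $\bar x$ be the weight vector of $\Gamma_{\bar U}$. The weight vector of $\Gamma_U$ is $\bar x+\xi$, where
$$\xi_v=\kappa2^{-t}\epsilon_t(U_v-\bar U_v)$$
on the new terms and $\xi=0$ on the others.

Given the grids and $\bar U$, the $\xi_v$ are independent and centered. Since $\bar x_v\ge\kappa2^{-t}/2$, we have $n\bar x_v\ge1$ and $|2\xi_v|\le\kappa2^{-t}\epsilon_th_t\le\frac14\sqrt{\bar x_v/n}$. Lemma 7 applied to $2\xi$, together with Jensen's inequality, gives
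$$\frac{3\rho(4n)}n\ \ge\ \mathbb E\big[\phi(\bar x+2\xi)-\phi(\bar x+\xi)\big]\ \ge\ \mathbb E\sum_v\xi_v\,a_v(f_U).$$
The second inequality uses $f_U$ as a candidate at $\bar x+2\xi$. By Lemma 12, the right side is at least
$$\sum_t\kappa2^{-t}\epsilon_t\frac{h_t^2}{24}X_t=\frac1{768\,n}\sum_t\frac{X_t}{\epsilon_t}.$$
As $4n\le2^{9M}$, this proves (6).

**Step 3: committing to the heavier child.** Fix $1\le t\le M$. Let $\tilde U$ agree with $U$ at levels less than $t$ and be resampled independently at the other levels. Put $\tilde f=f_{\tilde U}$.

For each word $u$ at level $t-1$, let $us$ be the child with the larger value of $U$, and $u\bar s$ the other child. Repeated use of Lemma 5 gives an automorphism of $\mathbb T_u$ sending $o_{usw}$ to $o_{uw}$ for all words $w$ with $|w|\le M$. It maps $A_u\cup A_{us}$ onto $A_u$. Composing $\tilde f$ with all these automorphisms gives $f^*\in K$ with
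$$a_u(f^*)\ge a_u(\tilde f),\qquad a_{usw}(f^*)\ge a_{uw}(\tilde f),\qquad a_{u\bar sw}(f^*)\ge b_{\hat u}(\tilde f). \tag{7}$$

We compare $\Gamma_U(f^*)$ with $\Gamma_U(f_U)$ level by level. Write $B_j=\mathbb E\sum_{|v|=L+j}b_{\hat v}(f_U)$. Under $f_U$, level $j$ contributes $\kappa2^{-j}(B_j+W_j+\epsilon_jX_j)$ in expectation. For $f^*$ we have the following.

- The terms of $\Gamma_1$ and of the levels $j<t$ are at least their values under $\tilde f$. These have the same expectation as under $f_U$.
- For $j>t$, the lower bounds in (7) are independent of the noise $U$ at level $j$. They contribute $\kappa2^{-j}(B_j+W_{j-1})$.
- At level $t$, the larger and smaller of the two noise variables below $u$ have means $\frac13$ and $-\frac13$, and are independent of $\tilde f$. The lower bounds contribute $\kappa2^{-t}(B_t+W_{t-1}+\epsilon_tW_{t-1}/3)$.

Since $\Gamma_U(f_U)\ge\Gamma_U(f^*)$, we obtain
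$$Y_t:=\sum_{j=t}^M2^{t-j}\big(W_j-W_{j-1}+\epsilon_jX_j\big)\ \ge\ \frac{\epsilon_t}3W_{t-1}\ \ge\ 0. \tag{8}$$

**Step 4: solving the recursion.** Put $Y_{M+1}=0$ and $V_t=W_t+Y_{t+1}/2$. The definition of $Y_t$ gives
$$V_t-V_{t-1}=Y_t/2-\epsilon_tX_t.$$
By (8), $V_{t-1}\le(3/\epsilon_t+\frac12)Y_t\le4Y_t/\epsilon_t$. Hence $V_t\ge(1+\epsilon_t/8)V_{t-1}-\epsilon_tX_t$. Divide by $P_t$ and sum over $t$. Using $V_0\ge W_0$, $V_M=W_M$ and (6), we get
$$W_M\ge P_M\Big(D-2^{-M}-R\max_t\frac{\epsilon_t^2}{P_t}\Big). \tag{9}$$

**Step 5: the new objective.** Fix a value of $U$ with $G(f_U)\ge W_M$, and let $f'$ maximize $\Gamma'_U$. Because $f_U$ maximizes $\Gamma_U$, we have $(G+H)(f')\ge(G+H)(f_U)\ge W_M$. By (5),
$$D_{L+M}(f')=(G+H)(f')-2H(f')\ge W_M-2\cdot2^{-M}.$$
The objective $\frac12\Gamma'_U$ has depth $L+M$, total weight at most $1$, and leaf coefficients $d_v=2^{-6M-1}\ge2^{-9M}$. So $\Delta(9M)\ge W_M-2\cdot2^{-M}$. Combine this with (9) and $P_M\ge1$, and take the supremum over $\Gamma$ and $f_0$. ∎

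### 5.4 Summing over Scales

*Proof of Theorem 2(a).* Let $M$ be large, and keep the notation $R=2304\,\rho(2^{9M})$. For $\epsilon\in[2^{-M},\frac12]$, define recursively
$$\epsilon_t=\min\big\{\epsilon\sqrt{P_{t-1}},\ \tfrac12\big\},\qquad P_0=1.$$
Then $\epsilon_t\ge\epsilon$ and $\epsilon_t^2/P_t\le\epsilon^2$. Theorem 11 gives
$$\Delta(9M)\ge P_M\big(\Delta(M)-R\epsilon^2-3\cdot2^{-M}\big),\qquad P_M\ge1+\epsilon M/8. \tag{10}$$
We apply this twice.

First take $\epsilon=48/M$. We have $(1+y)^{-1/2}\le1-y/3$ for $0\le y\le\frac1{16}$. So every step with $\epsilon_t<\frac12$ decreases $P_t^{-1/2}$ by at least $\epsilon/24=2/M$. There are at most $M/2$ such steps, and therefore $P_M\ge(17/16)^{M/2}$. Lemma 10 gives $\Delta(9M)\le R$. For large $M$, (10) now implies
$$\Delta(M)\le C_0R/M^2,\qquad C_0=2500.$$

Next put $\theta=\Delta(M)M^2/(C_0R)$, so that $\theta\le1$. If $\theta<1/M$, Lemma 10 gives
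$$\frac{M^2}{C_0R}=\frac\theta{\Delta(M)}\le\frac2{cM}.$$
Otherwise take $\epsilon=\theta/M\ge M^{-2}$. For large $M$, both $R\epsilon^2$ and $3\cdot2^{-M}$ are at most $\theta\Delta(M)/C_0$. By (10),
$$\Delta(9M)\ge\Big(1+\frac\theta8\Big)\Big(1-\frac{2\theta}{C_0}\Big)\Delta(M)\ge\Big(1+\frac\theta{10}\Big)\Delta(M).$$
In either case,
$$\frac{M^2}{C_0R}\le11\Big(\frac1{\Delta(M)}-\frac1{\Delta(9M)}\Big)+\frac2{cM}.$$

Sum this over $M=9^k$ for all large $k$. The bracket telescopes and the last term is summable, so $\sum_k81^k/\rho(2^{9^{k+1}})<\infty$. By (1) with $Q=9$, we get $\Sigma(\rho)<\infty$, a contradiction. ∎

## 6 A Few More Consequences

Compactness of $\mathcal Z$ matters little in Theorem 2(a). A finitely supported process lives on a finite subgame. So for arbitrary $\mathcal Z$, the bound $\mathscr R_T(\mathbf p)\le\beta_TT$ holds for every finitely supported $\mathbf p$.

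Suppose, then, that such processes achieve linear regret in a single game. The series must converge for $\rho(n)=\max\{1,\mathscr R_1^{\rm iid},\dots,\mathscr R_n^{\rm iid}\}$. By (1),
$$\frac1{\log^2n}\,\max_{k\le n}\mathscr R_k^{\rm iid}\longrightarrow\infty.$$

At one fixed horizon $T\ge3$, we may take $\gamma(s)=e^{-s/\log T}/(2\log T)$ and $\omega_t=\mathbf 1\{t\le T\}$ in Theorem 3. This gives $\mathscr R_T\ge T/4$ and $\mathscr R_T^{\rm indep}=O(\log^2T)$. The last inequality in the hierarchy of [1] can therefore lose a factor of order $T/\log^2T$.

Our proof of Theorem 2(a) passes through Ramsey's theorem and a limit, and it gives no explicit $\beta_T$. We leave the best rate open, even for constant $\rho$.

## Appendix

*Proof of Lemma 5.* (i) The first coordinates of the nodes of $C$ form a set $I=\mathbb Q\cap(r_0,\infty)$, possibly with $r_0=-\infty$. Write $o=(r,\sigma)$. Extend $\sigma$ to a function $\chi_o$ on $\mathbb Q$ by giving it the value $0$ at $r$ and the values of $\chi$ after $r$. A node of $C$ is specified by its first coordinate and by the finite set of earlier places in $I$ where it differs from $\chi_o$. Define $I'$, $r'$ and $\chi_{o'}$ in the same way.

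Both $\chi_o$ and $\chi_{o'}$ take each value on a dense set. Cantor's back-and-forth construction therefore gives an increasing bijection $\pi:I\to I'$ with $\pi(r)=r'$ and $\chi_{o'}\circ\pi=\chi_o$ on $I$. Applying $\pi$ to the specification of each node gives the isomorphism.

(ii) All descendants of a node of $C$ lie in $C$. If a node $o\notin C$ has a descendant in $C$, then all of $C$ lies in one cone of $o$. Hence all of $C'$ lies in the corresponding cone of the image of $o$. So the redefinition preserves every required relation. ∎

*Proof of Lemma 6.* By our standing assumption and Proposition 1, there are $c>0$ and a sequence of games and processes with $T\to\infty$ and $\mathscr R_T(\mathbf p)\ge4cT$.

*Good times.* Let $\hat f$ be a measurable empirical minimizer. Put $g_t=\mathbb E[1-\ell(Z_t,\hat f)]$ and $e_t=\mathbb E\,\Psi(p_t)$. Since $\sum_t(g_t-e_t)\ge4cT$, at least $2cT$ times satisfy $g_t-e_t\ge2c$. Round $e_t$ up to a multiple of $c$, apply the pigeonhole principle, and pass to a subsequence. We obtain one number $\alpha$ such that the number of *good* times, those with
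$$e_t\le\alpha,\qquad g_t\ge\alpha+c,$$
tends to infinity.

*Branching the process.* Order $\mathbb T$ linearly so that each node precedes its left cone, which precedes its right cone. Embeddings preserve this order. Let $\tau\subset\mathbb T$ be finite and closed under meets, and let $I$ be a set of $|\tau|$ good times. Assign the times in $I$ to the nodes of $\tau$ in increasing order.

Run $\mathbf p$ up to the time of the root of $\tau$. Each child in $\tau$ continues its parent's history according to $\mathbf p$, up to its own time, and different children do so independently. Let $Z_x$ be the last symbol in the history of $x$, and put
$$\psi_{\tau,I}(w)=\mathbb E\,\Psi\Big(\sum_{x\in\tau}w_x\delta_{Z_x}\Big).$$
Restricting this array to a meet-closed subset $\tau'$ gives the array for $\tau'$ with the inherited times.

*Passing to the limit.* On the simplex, the functions $\psi_{\tau,I}$ take values in $[0,1]$ and are $1$-Lipschitz for the $\ell_1$ norm. So they lie in a fixed totally bounded set. There are finitely many isomorphism types of $\tau$ of each size.

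By Ramsey's theorem, for each $j$ some game in the sequence has a set of $j$ good times with the following property. For every $\tau$ with $|\tau|\le j$, the function $\psi_{\tau,I}$ varies by at most $1/j$ on the simplex as $I$ ranges over subsets of this set. Along a diagonal subsequence these functions converge, uniformly in $I$.

The limits are consistent under restriction. They define a function $\psi$ on finitely supported $w\ge0$, which depends only on the isomorphism type of the weighted meet-closure of the support. It is nonnegative, monotone and sublinear, with $\psi(\delta_x)\le1$. Put
$$K=\{f\in[0,1]^{\mathbb T}:\langle f,w\rangle\le\psi(w)\text{ for all finitely supported }w\ge0\}.$$
This set is compact and convex. Given $w$ supported on $\tau$, take a subgradient at $w$ of the sublinear function $w'\mapsto\psi(w'_+)$ on $\mathbb R^\tau$, and extend it by zero. This gives $f\in K$ with $\langle f,w\rangle=\psi(w)$. Hence $\psi(w)=\max_K\langle f,w\rangle$.

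*The three properties.* (K1) follows from the invariance of $\psi$ under embeddings.

For (K2), condition on the array. An i.i.d. sample of nodes from $w$ gives an i.i.d. sample from $\sum_xw_x\delta_{Z_x}$. Apply $\mathscr R_n^{\rm iid}\le\rho(n)$, average, and pass to the limit.

If $\tau$ is a chain, its array is distributed as $(Z_t)_{t\in I}$. Using $\hat f$ as a candidate gives $\psi(w)\ge(\alpha+c)\sum_xw_x$ for $w$ supported on a chain. By monotonicity, $(\alpha+c)\mathbf 1_A\in K$ for every chain $A$. This is the first half of (K3).

For the second half, take nodes $s_1,\dots,s_J$ and $y_1,\dots,y_J$, with $s_{j+1}$ in the right cone of $s_j$ and $y_j$ in its left cone. By invariance, $\theta_k=\psi(\sum_{j\in S}\delta_{y_j})$ depends only on $k=|S|$.

In the array for this tree, condition on the history of $s_J$. The $Z_{y_j}$ are then independent, with some laws $\nu_j$. Each $\nu_j$ is a conditional expectation of $p_t$ for a good time $t$, so $\mathbb E\,\Psi(\nu_j)\le\alpha$ by Jensen's inequality. By convexity, the same bound holds for $\bar\nu=\frac1J\sum_j\nu_j$.

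Draw an i.i.d. sample of size $k$ from $\bar\nu$ by first drawing $k$ indices. They are distinct with probability at least $1-k^2/J$, and in that case the sample has the law of the corresponding $Z_{y_j}$. Using $\Psi\ge0$ and $\mathscr R_k^{\rm iid}\le\rho(k)$, we get in the limit
$$(1-k^2/J)\,\theta_k\le k\alpha+\rho(k).$$
Let $J\to\infty$. Every $f\in K$ then satisfies $\inf f\le\theta_k/k\le\alpha+\rho(k)/k$, and (2) finishes the proof. ∎

*Proof of Lemma 7.* Let $|x|=\sum_jx_j$, which we may assume positive. Draw $k$ indices from $x/|x|$, with count vector $N$. Given a realization $w=\sum_jx_jw_j$, draw a node from $w_j$ for each occurrence of $j$. Then $\phi(N)$ is at most the value of $\psi$ on the resulting sample. By (K2), (3) and the trivial bound $\phi(N)\le k$,
$$\mathbb E\,\phi(N)\le k\,\phi(x)/|x|+\min\{\rho(k),k\}.$$

Now let $k$ be Poisson with mean $\lambda=n|x|\le2n$. The $N_j$ become independent Poisson variables with means $nx_j$. On the event $k>4n$ we have $k\le(k-\lambda)^2/n$, so $\mathbb E[k\mathbf 1\{k>4n\}]\le2$. Hence
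$$\mathbb E\,\phi(N)\le n\phi(x)+\rho(4n)+2\le n\phi(x)+3\rho(4n).$$

Since $\phi$ is convex and homogeneous and the coordinates are independent, it remains to show that $W=N_j-nx_j$ dominates $n\xi_j$ in the convex order. This is clear if $\xi_j=0$. Otherwise $\mu=nx_j\ge1$, and Hölder's inequality gives
$$\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}=\frac{\mu^{3/2}}{(\mu+3\mu^2)^{1/2}}\ge\frac{\sqrt\mu}2.$$
Let the fair sign $\sigma$ indicate the upper or lower half of the distribution of $W$, with randomization at a median $m$. Then $\mathbb E[W\mid\sigma]=\sigma r$, where $r=\mathbb E|W-m|\ge\frac12\mathbb E|W|\ge\frac14\sqrt\mu$. So $W$ dominates $\sigma r$. In turn, $\sigma r$ dominates every centered variable bounded by $r$, including $n\xi_j$. ∎

*Proof of Lemma 12.* Both sides are linear in $a$ and vanish on constants. It therefore suffices to treat $a=\mathbf 1_{(r,1]}$, for which $\mathbb E[a(U)U]=(1-r^2)/4$.

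Given the grid, only the piece $[l,l']$ containing $r$ contributes to the left side, and it contributes $(r-l)(l'-r)/4$. For some $S$ uniform on $[0,h]$,
$$r-l=\min\{S,1+r\}\ge\frac{S(1+r)}2,\qquad l'-r=\min\{h-S,1-r\}\ge\frac{(h-S)(1-r)}2.$$
The claim follows from $\mathbb E[S(h-S)]=h^2/6$. ∎
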